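# On the Penalty Weight Needed to Enforce a Lipschitz Constraint: Worst-Case Lower Bounds for Quadratic Gradient Penalties and a Sampling Rule with the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient penalties serve as soft substitutes for a Lipschitz constraint on the discriminator. Dong & Yang (2019) wrote them in a common form and compared their combinations with output activation functions empirically. In this paper, we ask two questions: 1) How accurately do the existing penalties reproduce the Lipschitz-constrained loss? 2) How much can be gained by changing the output activation functions or the place where the penalty is imposed?

We study quadratic penalties of weight $\lambda$ with unrestricted smooth discriminators, in the worst case over pairs of distributions on $[0,1]^d$, $d\ge2$. The results hold for a class of concave output activation functions that includes the classic, Wasserstein, least squares, hinge, absolute and asymmetric losses.

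For the first question, we show that the error of the coupled penalty has exact order $\lambda^{-2/3}$ for $d=2$ and $\lambda^{-1/(d-1)}$ for $d\ge3$. The errors of the local, $R_1$ and $R_2$ penalties do not vanish. For the second question, we show that every rule that draws the penalty point from a minibatch of fixed size, without looking at the discriminator, has error $\Omega(\lambda^{-\alpha_d})$, where
$$\alpha_d=\min\Big\{\frac4{d+3},\ \frac{3d-1}{d^2+1}\Big\}.$$
We construct a rule that uses one real and one generated sample and attains this bound, up to a logarithmic factor when $d=7$ and up to a constant otherwise.

## 1 Introduction

An adversarial loss (Goodfellow et al., 2014) measures the discrepancy between a data distribution and a model distribution by optimizing a discriminator. Its designer chooses the output activation functions and a regularization approach. Dong & Yang (2019) gave conditions on the output activation functions under which the unregularized loss behaves as a divergence. They also compared 168 combinations of the two components on a classification task and found no overall winner.

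Their theory leaves out the regularizer. In their description, a gradient penalty is a soft Lipschitz constraint imposed on a chosen region, while spectral normalization is a hard and global one. They treat the distribution of the penalty point as a free design variable. This raises two research questions.

**Question 1.** *How accurately do the existing gradient penalties reproduce the Lipschitz-constrained loss?*

**Question 2.** *How far can this accuracy be improved by other output activation functions and other distributions of the penalty point?*

We measure accuracy by the largest difference between the penalized and the constrained loss over all pairs of distributions on $[0,1]^d$, $d\ge2$. We call this difference the *gap*. Throughout, the penalty is quadratic, the discriminator ranges over all smooth functions with bounded gradient, and the output activation functions satisfy Assumption 1 below.

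For Question 1, we show that the coupled penalty is the only type considered by Dong & Yang whose gap vanishes as the weight $\lambda$ grows. Its gap has exact order $\lambda^{-\beta_d}$, where $\beta_2=2/3$ and $\beta_d=1/(d-1)$ for $d\ge3$ (Proposition 1 and Theorem 1).

For Question 2, we prove a lower bound for all rules that place the penalty point using $B$ real and $B$ generated samples. The rule may add noise, match the two batches by optimal transport, and depend on $\lambda$. It may not look at the discriminator. Its gap is then at least of order $(B^2\lambda)^{-\alpha_d}$, whichever output activation functions in our class are used (Theorem 2). We give a rule with $B=1$ that attains the exponent $\alpha_d$ (Theorem 3). It mixes a coupled, a local and a uniform component.

| Dimension $d$ | 2 | 3 | 4 | 7 | 10 | large |
|---|---|---|---|---|---|---|
| Coupled penalty, $\beta_d$ | $2/3$ | $1/2$ | $1/3$ | $1/6$ | $1/9$ | $\sim1/d$ |
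| Best rule with fixed batch size, $\alpha_d$ | $4/5$ | $2/3$ | $4/7$ | $2/5$ | $29/101$ | $\sim3/d$ |

*Table 1: Exponents of the worst-case gap. Larger is better.*

The coupled penalty is therefore suboptimal in every dimension $d\ge2$. In high dimension, its exponent can be improved by a factor approaching three, and no further.

## 2 Related Work

The coupled penalty is due to Gulrajani et al. (2017), the local penalty to Kodali et al. (2017), and the $R_1$ and $R_2$ penalties to Mescheder et al. (2018). Petzka et al. (2018) pointed out that the coupled penalty pairs samples independently rather than by an optimal coupling, and advocated its one-side version. Kim et al. (2018) studied local stability under a general penalty measure. Mallasto et al. (2019) and Stanczuk et al. (2021) found empirically that the penalized loss estimates the Wasserstein distance $W_1$ poorly.

The closest work is that of Milne & Nachman (2022). For the Wasserstein loss and bounded densities, they identified the loss under the one-side coupled penalty with a congested transport cost. They showed that it exceeds $W_1$ by at least a multiple of $W_1^2/\lambda$, and left convergence as $\lambda\to\infty$ open. Theorem 1 proves uniform convergence and shows that the worst-case rate is polynomially slower than $1/\lambda$. We know of no earlier counterpart of Theorems 2 and 3. Rates for a different relaxation, divergence-regularized optimal transport, were obtained by Eckstein & Nutz (2024).

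Several of our tools are borrowed:

- The link between distance to the Lipschitz class and a heaviest matching of violating pairs comes from property testing (Berman et al., 2014).
- Weighted path metrics and random paths are standard in congested transport (Carlier et al., 2008).
- Lemma 1 is a standard relaxation argument (Ekeland & Temam, 1999), of the kind Milne & Nachman suggested for the two-side penalty.
- Lemma 4 is an elementary case of tangential relaxation (Bouchitté et al., 1997).

## 3 Background

### 3.1 Adversarial losses

Let $P$ be the data distribution and $Q$ the model distribution. Given output activation functions $f,g:\mathbb R\to\mathbb R$, the discriminator maximizes
$$J(D)=\mathbb E_{x\sim P}[f(D(x))]+\mathbb E_{y\sim Q}[g(D(y))].$$

**Assumption 1.** The functions $f$ and $g$ are concave, and the following hold.

(a) For some $y^*\in\mathbb R$, we have $f'(y^*)=-g'(y^*)=\kappa>0$.

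(b) There is a closed interval $I$, possibly unbounded, on which $f$ is nondecreasing, $g$ is nonincreasing, and both are $M$-Lipschitz. Clipping the argument to $I$ decreases neither $f$ nor $g$.

This covers all six pairs $(f,g)$ tabulated by Dong & Yang (2019).

| Loss | $f(y)$ | $g(y)$ | $y^*$ | $I$ |
|---|---|---|---|---|
| Classic | $-\log(1+e^{-y})$ | $-\log(1+e^{y})$ | $0$ | $\mathbb R$ |
| Wasserstein | $y$ | $-y$ | $0$ | $\mathbb R$ |
| Least squares | $-(1-y)^2$ | $-y^2$ | $1/2$ | $[0,1]$ |
| Hinge | $\min(0,y-1)$ | $\min(0,-1-y)$ | $0$ | $\mathbb R$ |
| Absolute | $-\lvert1-y\rvert$ | $-\lvert y\rvert$ | $1/2$ | $[0,1]$ |
| Asymmetric | $-\lvert y\rvert$ | $-y$ | $-1$ | $(-\infty,0]$ |

*Table 2: Output activation functions satisfying Assumption 1.*

### 3.2 Gradient penalties

Let $\mathcal D$ be the set of smooth functions $\mathbb R^d\to\mathbb R$ with bounded gradient. Let $\sigma$ be the distribution of the penalty point. The penalized and the constrained loss are
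$$L_\lambda(P,Q)=\sup_{D\in\mathcal D}\Big\{J(D)-\lambda\int R(|\nabla D|)\,d\sigma\Big\},\qquad L_\infty(P,Q)=\sup_{\operatorname{Lip}(D)\le1}J(D).$$
Norms are Euclidean. We take $R(r)=(r-1)^2$ (*two-side*) or $R(r)=(r-1)_+^2$ (*one-side*), as in Gulrajani et al. (2017). Another Lipschitz constant $k>0$ reduces to $k=1$ by rescaling $D$, $f$, $g$ and $\lambda$.

By Lemma 1, the two choices of $R$ give the same value, and $L_\lambda\ge L_\infty$. For the Wasserstein loss, $L_\infty=W_1$.

### 3.3 Discriminative adversarial networks

In a discriminative adversarial network (DAN; dos Santos et al., 2017), the generator is a classifier. A real sample is an input with its true label. A generated sample is an input with its predicted label. Dong & Yang (2019) used DANs for their comparison and left open whether the outcome transfers to generative models.

## 4 Theoretical Results

Let $\mathcal X=[0,1]^d$ with $d\ge2$, let $\lambda\ge2$, and let Assumption 1 hold. Positive constants $c,C$ depend only on $d,f,g$ and may change from line to line. The proofs are in Appendix A.

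### 4.1 Generalized formulation of sampling rules

A *sampling rule of batch size $B$* is a Markov kernel $K$ from $\mathcal X^B\times\mathcal X^B$ to $\mathbb R^d$. It receives $B$ samples from $P$ and $B$ samples from $Q$, all independent, and returns a penalty point. Thus
$$\sigma=\iint K(\mathbf x,\mathbf y,\cdot)\,dP^{\otimes B}(\mathbf x)\,dQ^{\otimes B}(\mathbf y).$$
The kernel may depend on $d,f,g,\lambda$, but not on $P,Q,D$. Averaging the penalty over several points is the same as choosing one of them at random, so this case is included.

The existing penalties have $B=1$. Given $(x,y)$, the coupled rule returns a uniform point of $[x,y]$. The local rule returns $x$ plus nondegenerate Gaussian noise. The $R_1$ and $R_2$ rules return $x$ and $y$, respectively.

### 4.2 A desirable property for gradient penalties

Define the gap of a rule by
$$\Delta_K(\lambda)=\sup_{P,Q}\big(L_\lambda(P,Q)-L_\infty(P,Q)\big),$$
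where $P,Q$ range over probability measures on $\mathcal X$.

**Property 1** (Uniform enforcement of the Lipschitz constraint). $\Delta_K(\lambda)\to0$ *as* $\lambda\to\infty$.

The gap controls the cost of using the soft constraint. Over any family of model distributions, a minimizer of $L_\lambda(P,\cdot)$ minimizes $L_\infty(P,\cdot)$ to within $\Delta_K(\lambda)$.

### 4.3 Gaps of the existing gradient penalties

**Proposition 1** (Local, $R_1$ and $R_2$ penalties). *For the local, $R_1$ and $R_2$ rules, $\Delta_K(\lambda)\ge c$ for every $\lambda$. For $R_1$ and $R_2$, this also holds with their usual choice $R(r)=r^2/2$.*

**Theorem 1** (Exact rate of the coupled penalty). *For the coupled rule,*
$$c\lambda^{-\beta_d}\le\Delta_K(\lambda)\le C\lambda^{-\beta_d},\qquad\beta_d=\begin{cases}2/3,&d=2,\\1/(d-1),&d\ge3.\end{cases}$$
*The same bounds hold if the supremum defining $\Delta_K$ is restricted to smooth positive densities.*

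The upper bound rests on a crowding argument. Surround each pair that violates the Lipschitz constraint by a thin ellipsoid. If there are many such pairs, many of the ellipsoids intersect. Exchanging partners in two intersecting pairs produces another violation, which independent sampling can detect.

### 4.4 A lower bound for all sampling rules

**Theorem 2** (Lower bound). *Every sampling rule of batch size $B$ satisfies*
$$\Delta_K(\lambda)\ge c\,(B^2\lambda)^{-\alpha_d},\qquad\alpha_d=\begin{cases}\dfrac4{d+3},&2\le d\le7,\\[2mm]\dfrac{3d-1}{d^2+1},&d\ge7.\end{cases}$$

The construction uses many pairs of one real and one generated point. The discriminator exceeds slope one only in a thin tube around the middle of each pair. A minibatch rarely contains both ends of a pair, and one end alone does not locate the tube. Long, nearly parallel pairs give the first exponent. Short pairs with widely varying directions give the second.

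### 4.5 Designing a sampling rule with the optimal exponent

A *width profile* is an increasing concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $0<\omega(t)\le t$ for $t>0$. For the scales $r=2^{-i}\sqrt d$, $i\ge0$, put
$$v_r=r\,\omega(r)^{d-1},\qquad\chi_r=r^2\min\{v_r^{-1/2},\ r^d/v_r\},\qquad Z=\sum_r\sqrt{\chi_r}.\tag{1}$$
When $Z<\infty$, the *mixed rule* acts on $(x,y)$ as follows.

1. Choose a scale $r$ with probability $\sqrt{\chi_r}/Z$.
2. Exchange $x$ and $y$ with probability $1/2$.
3. Return a uniform point of one of three sets, each chosen with probability $1/3$:
   - *Coupled:* the cylinder centered at $x$ with axis along $y-x$, half-length $2r$ and radius $4\omega(r)$. If $x=y$, use any fixed axis.
   - *Local:* the ball of radius $2r$ around $x$.
   - *Uniform:* the cube $[-\sqrt d,1+\sqrt d]^d$.

**Theorem 3** (Matching construction). *With the $\lambda$-dependent width profiles given in Appendix A.5, the mixed rule satisfies*
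$$\Delta_K(\lambda)\le\begin{cases}C\lambda^{-\alpha_d},&d\ne7,\\C\lambda^{-2/5}(\log\lambda)^{7/5},&d=7.\end{cases}$$

For example, suppose that $d\ge8$ and that a gap of $\delta$ is required. The coupled rule needs a weight of order $\delta^{-(d-1)}$. The best rule of fixed batch size needs a weight of order $\delta^{-(d^2+1)/(3d-1)}$.

### 4.6 Limitations of the theoretical results

First, the results concern exact maximization over an unrestricted discriminator. They do not address finite networks or training dynamics, where the one-side and two-side penalties can differ. Second, the hard distributions depend on $\lambda$, and a fixed pair may converge faster. We do not track how the constants depend on $d$. Third, Theorem 2 does not cover rules that search for large gradients of the current discriminator. Finally, we have not determined whether a logarithmic factor is necessary when $d=7$.

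## 5 Implications for Comparing Adversarial Losses

A gap would be harmless if it shifted the loss of every model equally. For the coupled penalty, it can reverse the ranking of two models by the full order allowed by Theorem 1.

**Corollary 1** (Reversed ranking). *Use the Wasserstein loss and the coupled rule. For all sufficiently large $\lambda$, there are $P,Q,Q'$ on $\mathcal X$ with*
$$L_\lambda(P,Q')<L_\lambda(P,Q)\quad\text{and}\quad W_1(P,Q')\ge W_1(P,Q)+c\lambda^{-\beta_d}.$$

In a DAN, every real sample has a known partner, namely the generated sample with the same input. Interpolating between partners can remove the difficulty behind Theorem 2.

**Proposition 2** (Dimension-free rate in a DAN). *Let $u_1,\dots,u_n$ be inputs in a Euclidean space with pairwise distances at least $\sqrt2$. Let $x_i$ and $y_i$ consist of $u_i$ followed by its true and its predicted label, respectively, both in the probability simplex. Let $P$ and $Q$ be uniform on the $x_i$ and the $y_i$. Draw the penalty point uniformly from $[x_i,y_i]$ for a uniform index $i$. Then*
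$$0\le L_\lambda(P,Q)-L_\infty(P,Q)\le\frac{\kappa^2}{2\lambda}.$$

This is one specific respect in which conclusions about DANs do not transfer. Under these conditions, the penalty enforces the constraint at a rate that no rule with independent minibatches of fixed size can guarantee.

## 6 Conclusion

We determined how accurately quadratic gradient penalties reproduce a Lipschitz-constrained adversarial loss, for unrestricted discriminators and worst-case distributions. The exponents are the same for all output activation functions satisfying Assumption 1, but they depend strongly on where the penalty is imposed. The coupled penalty converges at a suboptimal rate. A mixture of coupled, local and uniform sampling attains the best exponent available to rules of fixed batch size that do not look at the discriminator.

## A Proofs of Theorems

### A.1 Auxiliary lemmas

For $D\in\mathcal D$, write
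$$N=(|\nabla D|-1)_+,\qquad\mathcal E=\int N^2\,d\sigma,\qquad V(x,y)=D(x)-D(y)-|x-y|.$$

**Lemma 1.** *For every probability measure $\sigma$, the one-side and two-side penalties give the same $L_\lambda$. Moreover, $L_\lambda\ge L_\infty$.*

*Proof.* The two-side value is clearly at most the one-side value. For the converse, fix $D\in\mathcal D$.

Where $|\nabla D(x)|<1$, the equation $|\nabla D(x)+pe_1|=1$ has one negative and one positive root $p$. Let $p(x,\cdot)$ be the step function on $[0,1)$ that takes these two values in this order and has mean zero. Elsewhere, set $p=0$. Then $p$ is bounded and measurable, and
$$|\nabla D(x)+p(x,\tau)e_1|-1=N(x).$$

Approximate $p$ to within $\delta$ in $L^2(\sigma\otimes d\tau)$ by a finite sum $\sum_jc_j(x)\phi_j'(\tau)$, with $c_j\in C_c^\infty$ and $\phi_j$ smooth and 1-periodic. Set
$$D_{n,\tau}(x)=D(x)+\frac1n\sum_jc_j(x)\phi_j(nx_1+\tau).$$
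Uniformly in $x$ and $\tau$, we have $D_{n,\tau}=D+O(1/n)$ and
$$\nabla D_{n,\tau}=\nabla D+\sum_jc_j(x)\phi_j'(nx_1+\tau)e_1+O(1/n).$$
By periodicity, the average over $\tau$ of $\int(|\nabla D_{n,\tau}|-1)^2d\sigma$ is at most $(\sqrt{\mathcal E}+\delta+O(1/n))^2$. Choose a $\tau$ that meets this bound, and let $n\to\infty$ and then $\delta\to0$.

For the last claim, mollify a 1-Lipschitz function. The result has zero one-side penalty and converges uniformly to the original function. ∎

From now on, we use the one-side penalty. The next lemma underlies both upper bounds.

**Lemma 2.** *For every $D\in\mathcal D$, there is a nonnegative measure $\pi$ on $\mathcal X^2$, with marginals at most $P$ and $Q$, such that*
$$J(D)\le L_\infty(P,Q)+M\int V\,d\pi.\tag{2}$$
*It is concentrated on a set $\Gamma\subset\{V>0\}$ satisfying*
$$|x-y|+|x'-y'|\le|x-y'|+|x'-y|\qquad\text{for all }(x,y),(x',y')\in\Gamma.\tag{3}$$

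*Proof.* We use Kantorovich duality for a continuous cost on a compact space (Santambrogio, 2015, Chapter 1). It gives a coupling $\pi_0$ of $P,Q$ and continuous functions $\xi,\zeta$ such that $\xi(x)+\zeta(y)\ge V_+(x,y)$ everywhere, with equality on $\operatorname{supp}\pi_0$. Since $\min\xi+\min\zeta\ge0$, we can add opposite constants to make both functions nonnegative.

Let $\Gamma=\operatorname{supp}\pi_0\cap\{V>0\}$ and $\pi=\pi_0|_\Gamma$. For two pairs in $\Gamma$,
$$V(x,y)+V(x',y')=\xi(x)+\zeta(y')+\xi(x')+\zeta(y)\ge V(x,y')+V(x',y).$$
This is (3).

The function $D_0(z)=\max_{x\in\mathcal X}(D(x)-\xi(x)-|x-z|)$ is 1-Lipschitz and satisfies $D-\xi\le D_0\le D+\zeta$ on $\mathcal X$. Let $D_1$ be $D_0$ clipped to $I$, which is also 1-Lipschitz. Assumption 1(b) gives
$$f(D)\le f(D_1)+M\xi,\qquad g(D)\le g(D_1)+M\zeta.$$
Integrate and use $\int\xi\,dP+\int\zeta\,dQ=\int V\,d\pi$. ∎

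For the lower bounds, define $H(r)=\sup_b\,(f(b+r)+g(b))$.

**Lemma 3.** *The function $H$ is finite and concave, with $H'(0)=\kappa$. For any $r_1,\dots,r_n\ge0$, there are intervals $[b_i,a_i]$ of lengths $r_i$, nested in order of length, such that $f(a_i)+g(b_i)=H(r_i)$.*

*Proof.* A partial supremum of a jointly concave function is concave. The tangent lines of $f$ and $g$ at $y^*$ give
$$f(y^*+r)+g(y^*)\le H(r)\le f(y^*)+g(y^*)+\kappa r.$$
This proves the first claim and shows that $[y^*,y^*]$ is optimal for $r=0$.

Suppose that $[b,a]$ is optimal for $r$, and let $\delta\ge0$. Optimality gives
$$f'_+(a)+g'_+(b)\le0\le f'_-(a)+g'_-(b).$$
Hence the concave function $t\mapsto f(a+t)+g(b-\delta+t)$ has nonnegative left derivative at $0$ and nonpositive right derivative at $\delta$. It therefore has a maximizer in $[0,\delta]$. This gives an optimal interval for $r+\delta$ that contains $[b,a]$. Induction finishes the proof. ∎

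Fix $r_0\in(0,1]$ such that $H$ has slope at least $\kappa/2$ on $(-\infty,r_0]$. Put $\varepsilon_0=\min(r_0/3,1/20)$.

We apply Lemma 3 as follows. Let $P,Q$ be uniform on $x_1,\dots,x_n$ and $y_1,\dots,y_n$, and put $l_i=|x_i-y_i|$. Given $h>0$ with all $l_i+h\le r_0$, take $r_i=l_i+h$. We call $a_i$ at $x_i$ and $b_i$ at $y_i$ the *target values*. Nestedness gives
$$|a_i-a_j|,\ |b_i-b_j|\le|l_i-l_j|,\qquad|a_i-b_j|\le\max(l_i,l_j)+h.\tag{4}$$
Since $L_\infty\le\frac1n\sum_iH(l_i)$, every function $D$ taking the target values satisfies
$$J(D)=\frac1n\sum_iH(l_i+h)\ge L_\infty(P,Q)+\frac{\kappa h}2.\tag{5}$$

**Lemma 4.** *Let $P,Q$ be uniform on disjoint sets $\{x_i\}$ and $\{y_j\}$ of size $n$. Let $u$ be a function on $S=\bigcup_{i,j}[x_i,y_j]$ that is affine on each segment. For the coupled rule,*
$$L_\lambda(P,Q)\ge J(u)-\frac\lambda{n^2}\sum_{i,j}\Big(\frac{|u(x_i)-u(y_j)|}{|x_i-y_j|}-1\Big)_+^2.$$

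*Proof.* Subdivide $S$ into finitely many edges that meet only at vertices, with all $x_i,y_j$ among the vertices. On each edge, replace $u$ by a smooth function that has the same end values and is constant near both ends. We can do this along a sequence whose derivatives are uniformly bounded and converge almost everywhere to the slope of $u$.

Extend each replacement to a small neighborhood of $S$. Near a vertex, use the constant value. Near the rest of an edge, compose with the orthogonal projection onto that edge. These definitions agree on overlaps if the neighborhood is small enough. Multiplying by a cutoff gives an element of $\mathcal D$ that equals $u$ at the vertices and whose gradient on each edge is tangent to the edge.

The measure $\sigma$ is absolutely continuous with respect to length on $S$. Dominated convergence gives the claim. ∎

### A.2 Proof of Proposition 1

Take $P=\delta_x$ and $Q=\delta_y$ with $|x-y|=h=r_0/2$. Let $a,b$ be the target values. Put $D=b+(a-b)\phi$, where $\phi\in C_c^\infty$ equals $1$ near $x$ and $0$ near $y$.

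The $R_1$ and $R_2$ penalties of $D$ vanish. For the local rule, $\sigma$ has a bounded density. Points have zero Sobolev capacity when $d\ge2$, so $\int|\nabla\phi|^2dz$ can be made arbitrarily small. The same is then true of $\mathcal E$. In each case, (5) gives $\Delta_K(\lambda)\ge\kappa r_0/4$. ∎

### A.3 Proof of Theorem 1

**Upper bound.** Fix $D\in\mathcal D$ and take $\pi$ from Lemma 2. Let $W(x,y)=V_+(x,y)/|x-y|$, with $W=0$ on the diagonal. Then $W(x,y)$ is at most the average of $N$ over $[x,y]$. By Jensen's inequality,
$$\iint W^2\,dP\,dQ\le\mathcal E.\tag{6}$$
Let $\pi_\gamma$ be the restriction of $\pi$ to $\{V>\gamma\}$, and let $m(\gamma)\le1$ be its mass. Put $\gamma_0=2\sqrt d$. Put $q=5/2$ if $d=2$, and $q=d$ otherwise.

(i) Let $0<\gamma\le\gamma_0$. For a pair at distance $l$, define the ellipsoid
$$O(x,y)=\{z:|x-z|+|z-y|\le l+\gamma/2\}.$$
It has one semi-axis of length $(l+\gamma/2)/2$ and $d-1$ semi-axes of length $\frac12\sqrt{l\gamma+\gamma^2/4}$. Hence
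$$|O(x,y)|\ge c(l+\gamma)^{(d+1)/2}\gamma^{(d-1)/2}\ge c(l+\gamma)^2\gamma^{q-2}.$$
The second inequality uses $l+\gamma\le3\sqrt d$ when $d=2$, and $l+\gamma\ge\gamma$ when $d\ge3$.

The function $F=\int|O|^{-1}\mathbf 1_O\,d\pi_\gamma$ has integral $m(\gamma)$ and is supported in a fixed ball. Use primes for a second pair. By the Cauchy–Schwarz inequality and $|O\cap O'|\le\min(|O|,|O'|)$,
$$m(\gamma)^2\le C\int F^2\,dz\le C\gamma^{2-q}\iint\frac{\mathbf 1\{O\cap O'\ne\emptyset\}}{(l+l'+\gamma)^2}\,d\pi_\gamma\,d\pi_\gamma.\tag{7}$$

If $O$ and $O'$ meet, the triangle inequality through a common point gives
$$|x-y'|+|x'-y|\le l+l'+\gamma.$$
It follows that $V(x,y')+V(x',y)\ge V(x,y)+V(x',y')-\gamma>\gamma$. Therefore
$$W(x,y')^2+W(x',y)^2\ge\frac{\gamma^2}{4(l+l'+\gamma)^2}.$$
Under $\pi_\gamma\otimes\pi_\gamma$, the laws of $(x,y')$ and $(x',y)$ are both at most $P\otimes Q$. Thus (6) and (7) yield
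$$m(\gamma)^2\le C\gamma^{-q}\mathcal E.$$

(ii) For two pairs with $V>\gamma_0$, we have
$$V(x,y')+V(x',y)\ge V(x,y)+V(x',y')-2\sqrt d\ge V(x,y).$$
Hence $V(x,y)^2\le2d\,(W(x,y')^2+W(x',y)^2)$. Integrating over both pairs gives
$$\Big(\int V\,d\pi_{\gamma_0}\Big)^2\le m(\gamma_0)\int V^2\,d\pi_{\gamma_0}\le4d\,\mathcal E.$$

(iii) Since $q>2$, the two estimates give
$$\int V\,d\pi\le\int_0^{\gamma_0}\min\big(1,C\gamma^{-q/2}\sqrt{\mathcal E}\big)\,d\gamma+2\sqrt{d\mathcal E}\le C(\mathcal E^{1/q}+\mathcal E^{1/2}).$$
By (2),
$$\Delta_K(\lambda)\le\sup_{\mathcal E\ge0}\big\{C\mathcal E^{1/q}+C\mathcal E^{1/2}-\lambda\mathcal E\big\}\le C\lambda^{-1/(q-1)}=C\lambda^{-\beta_d}.$$

**Lower bound for $d\ge3$.** Let $\varepsilon\le\varepsilon_0$. By perturbing a grid, choose $n\ge\max(2,c\varepsilon^{-d})$ pairs in $\mathcal X$ such that:

- $\varepsilon\le l_i\le2\varepsilon$;
- points of different pairs are at least $3\varepsilon$ apart;
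- no four of the $2n$ points are coplanar.

Distinct segments $[x_i,y_j]$ then meet only at common endpoints. Take $h=\varepsilon$ and interpolate the target values affinely on each segment. By (4), the slope is at most $1$ if $i\ne j$, and at most $2$ if $i=j$. Lemma 4 and (5) give
$$\Delta_K(\lambda)\ge\frac{\kappa\varepsilon}2-\frac\lambda n\ge\frac{\kappa\varepsilon}2-C\lambda\varepsilon^d.$$
Take $\varepsilon$ to be a small multiple of $\lambda^{-1/(d-1)}$.

**Lower bound for $d=2$.** Let $x_i=(i/n,0)$ and $y_i=(i/n,\varepsilon_0)$ for $1\le i\le n$. Put $\theta=1/(2n)$ and $h=\varepsilon_0\theta^2$. All pairs have the same target values $a,b$, and the function $u(z)=a-(1+\theta^2)z_2$ takes them.

For $i\ne j$, we have $|x_i-y_j|\ge\varepsilon_0\sqrt{1+4\theta^2}\ge\varepsilon_0(1+\theta^2)$. So the slope of $u$ along $[x_i,y_j]$ is at most $1$. For $i=j$, it is $1+\theta^2$. Lemma 4 and (5) give
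$$\Delta_K(\lambda)\ge\frac{\kappa\varepsilon_0\theta^2}2-2\lambda\theta^5.$$
Take $n=\lceil C\lambda^{1/3}\rceil$ with $C$ large.

**Smooth densities.** For fixed $D\in\mathcal D$, the penalized objective under the coupled rule is weakly continuous in $(P,Q)$. Hence $L_\lambda$ is weakly lower semicontinuous. By Assumption 1(b), $L_\infty$ is $M$-Lipschitz in each argument with respect to $W_1$. The supremum of $L_\lambda-L_\infty$ is therefore unchanged on restriction to a weakly dense set of pairs, such as those with smooth positive densities. ∎

### A.4 Proof of Theorem 2

Fix $0<\varepsilon\le\varepsilon_0$ and $0<\theta\le\eta\le1$. Put
$$s=\eta\varepsilon,\qquad w=\theta\varepsilon,\qquad h=\varepsilon\theta^2/6.$$

**(i) Random distributions.** Let $(c_i,t_i)$ range over the points of $(5s+10s\mathbb Z)^{d-1}\times10\varepsilon\mathbb Z$ for which the cell
$$\mathcal C_i=\{(z,t):|z-c_i|\le3s,\ t_i\le t\le t_i+\varepsilon\}$$
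lies in $\mathcal X$. The cells are disjoint, and their number satisfies $n\ge c/(s^{d-1}\varepsilon)$.

Draw all $u_i,v_i$ independently and uniformly from the ball of radius $s$ in $\mathbb R^{d-1}$. Let $P,Q$ be uniform on the points
$$x_i=(c_i+u_i,\ t_i),\qquad y_i=(c_i+v_i,\ t_i+\varepsilon).$$
Then $\varepsilon\le l_i\le\sqrt{\varepsilon^2+4s^2}$, so $l_i+h\le3\varepsilon\le r_0$. For $i\ne j$,
$$|x_i-x_j|,\ |y_i-y_j|\ge8s\ge|l_i-l_j|,\tag{8}$$
and
$$|x_i-y_j|\ge\sqrt{\varepsilon^2+64s^2}\ge\sqrt{\varepsilon^2+4s^2}+\frac{5s^2}\varepsilon\ge\max(l_i,l_j)+h.\tag{9}$$

Define the tube
$$A_i=\big\{(z,t_i+\tau\varepsilon):\ \tfrac14\le\tau\le\tfrac34,\ |z-c_i-(1-\tau)u_i-\tau v_i|\le2w\big\}\subset\mathcal C_i.$$
Its *core* is defined in the same way, with $\frac13\le\tau\le\frac23$ and radius $w$. Let $A=\bigcup_iA_i$.

**(ii) A discriminator that is steep only in the tubes.** Choose a continuous function $\rho:\mathbb R^d\to[1,1+\theta^2]$ that equals $1+\theta^2$ on the cores and $1$ outside $A$. Let $d_\rho$ be the path metric with length element $\rho\,|dz|$. It dominates the Euclidean metric. We claim that
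$$d_\rho(x_i,y_i)\ge l_i+h.\tag{10}$$

Any path from $x_i$ to $y_i$ has a subpath that stays in the slab $\frac13\le\tau\le\frac23$ and joins its two faces. If this subpath stays in the core of $A_i$, the whole path has weighted length at least $l_i+\theta^2\varepsilon/3$.

Otherwise, the path contains a point whose horizontal offset from $[x_i,y_i]$ exceeds $w$. Its distance from the line through $x_i,y_i$ is at least $w\varepsilon/l_i\ge w/\sqrt5$. The Euclidean length of the path is then at least
$$\sqrt{l_i^2+\tfrac45w^2}\ge l_i+\frac{\frac45w^2}{(\sqrt{5.8}+\sqrt5)\varepsilon}\ge l_i+\frac{w^2}{6\varepsilon}.$$
This proves (10).

By (4) and (8)–(10), the target values are 1-Lipschitz for $d_\rho$. Extend them by
$$D(z)=\min_p\big(D(p)+d_\rho(p,z)\big),$$
where $p$ ranges over the $2n$ points. Then $|\nabla D|\le\rho$ almost everywhere. Since $\rho$ is uniformly continuous, the mollifications of $D$ have gradient norm at most $\rho+o(1)$, uniformly on $\mathbb R^d$. They also converge uniformly to $D$. Hence (5) gives
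$$L_\lambda(P,Q)-L_\infty(P,Q)\ge\frac{\kappa\varepsilon\theta^2}{12}-\lambda\theta^4\sigma(A).\tag{11}$$

**(iii) The rule rarely finds a tube.** Generate the minibatch by drawing $B$ real and $B$ generated indices, independently and uniformly. The probability that some real index equals some generated index is at most $B^2/n$.

Suppose that this does not happen. Condition on the indices, on the sampled points and on the penalty point $\hat x$. The variables $u_i,v_i$ that were not sampled remain independent and uniform.

The point $\hat x$ lies in at most one cell $\mathcal C_i$. At least one of $u_i,v_i$ was not sampled. Given the other, the event $\hat x\in A_i$ confines this variable to a ball of radius at most $8w$, because $\tau$ and $1-\tau$ are both at least $1/4$. Therefore
$$\mathbb E[\sigma(A)]\le\frac{B^2}n+\Big(\frac{8w}s\Big)^{d-1}.$$
Some realization of $(P,Q)$ meets this bound. Substituting it in (11) yields
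$$\Delta_K(\lambda)\ge\frac{\kappa\varepsilon\theta^2}{12}-C\lambda\theta^4\Big(B^2\varepsilon^d\eta^{d-1}+(\theta/\eta)^{d-1}\Big).\tag{12}$$

**(iv) Choice of parameters.** First take $\varepsilon=\varepsilon_0$ and $\eta=\sqrt\theta$. The right side of (12) is at least
$$\theta^2\big(\kappa\varepsilon_0/12-CB^2\lambda\theta^{(d+3)/2}\big).$$
Let $\theta$ be a small multiple of $(B^2\lambda)^{-2/(d+3)}$. This gives $\Delta_K(\lambda)\ge c(B^2\lambda)^{-4/(d+3)}$.

Next take $\eta=1$ and $\varepsilon=\theta^{(d-1)/d}$. The right side of (12) is at least
$$\theta^{3-1/d}\big(\kappa/12-CB^2\lambda\theta^{d+1/d}\big).$$
Let $\theta$ be a small multiple of $(B^2\lambda)^{-d/(d^2+1)}$, small enough also that $\varepsilon\le\varepsilon_0$. This gives $\Delta_K(\lambda)\ge c(B^2\lambda)^{-(3d-1)/(d^2+1)}$.

Both bounds hold for every $d\ge2$. Since $4(d^2+1)-(3d-1)(d+3)=(d-1)(d-7)$, the smaller exponent is $\alpha_d$. ∎

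### A.5 Proof of Theorem 3

We first show that every width profile with $Z<\infty$ gives
$$\Delta_K(\lambda)\le C\Big(T+\frac{Z^2}\lambda\Big),\qquad T=\int_0^{\sqrt d}\frac{\omega(t)^2}{t^2}\,dt.\tag{13}$$
Fix $D\in\mathcal D$ and take $\pi,\Gamma$ from Lemma 2. Let $\sigma_r$ be the law of the penalty point given the scale $r$. Put $\mathcal E_r=\int N^2d\sigma_r$, so that $\mathcal E=\sum_r(\sqrt{\chi_r}/Z)\,\mathcal E_r$.

**(i) Random paths.** For $(x,y)\in\Gamma$, put $l=|x-y|>0$ and $e=(y-x)/l$. Let $U$ be uniform in the unit ball of $e^\perp$. Join $x$ to $y$ by
$$z(t)=x+te+\omega(\min(t,l-t))\,U,\qquad0\le t\le l.$$
Concavity gives $0\le\omega'(t)\le\omega(t)/t\le1$ almost everywhere. The path therefore has speed at most $\sqrt2$ and length at most $l+T$. Since $|\nabla D|\le1+N$,
$$V(x,y)\le T+\sqrt2\ \mathbb E\int_0^lN(z(t))\,dt.\tag{14}$$

We estimate the part $t\le l/2$. The other half is treated identically, because (3) and the mixed rule are symmetric in the two endpoints.

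For each scale $r$, define
$$S_r(x,y)=\{x+te+\nu:\ r/2<t\le\min(r,l/2),\ \nu\perp e,\ |\nu|\le\omega(t)\}$$
and
$$m_r(z)=\pi\{(x,y)\in\Gamma:z\in S_r(x,y)\}.$$
Since $|S_r(x,y)|\le Cv_r$, we have $\int m_r\,dz\le Cv_r$. Also, $\omega(t)\ge\omega(r)/2$ for $t>r/2$. After integration against $\pi$, the times $r/2<t\le\min(r,l/2)$ in (14) thus contribute at most
$$C\omega(r)^{1-d}\int Nm_r\,dz=\frac{Cr}{v_r}\int Nm_r\,dz.\tag{15}$$

**(ii) The rule covers these paths.** Define the detour through $z$ by
$$\operatorname{ex}(x,y;z)=|x-z|+|z-y|-|x-y|\ge0.$$
For $z=x+te+\nu\in S_r(x,y)$, we have $|z-x|\le2r$ and
$$\operatorname{ex}(x,y;z)\le\frac{|\nu|^2}{2t}+\frac{|\nu|^2}{2(l-t)}\le\frac{2\omega(r)^2}r.$$
Suppose that $z$ lies in both $S_r(x,y)$ and $S_r(x',y')$. By (3),
$$\operatorname{ex}(x,y';z)+\operatorname{ex}(x',y;z)\le\operatorname{ex}(x,y;z)+\operatorname{ex}(x',y';z)\le\frac{4\omega(r)^2}r.$$

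Let $e'$ be the unit vector from $x$ toward $y'$, or the fixed axis if $x=y'$. Write $z-x=t'e'+\nu'$ with $\nu'\perp e'$. Since $|z-y'|\ge|x-y'|-t'$, we have $|z-x|-t'\le\operatorname{ex}(x,y';z)$. Consequently,
$$|\nu'|^2=(|z-x|-t')(|z-x|+t')\le16\,\omega(r)^2,\qquad|t'|\le2r.$$
So $z$ lies in the cylinder that the rule assigns to $(x,y')$.

Under $\pi\otimes\pi$, the law of $(x,y')$ is at most $P\otimes Q$. The cylinder has volume $Cv_r$. Hence the coupled component of $\sigma_r$ has density at least $c\,m_r(z)^2/v_r$ at $z$.

The local component has density at least $c\,m_r(z)/r^d$. The uniform component has density at least $c$ wherever $m_r>0$. The density of $\sigma_r$ is therefore at least
$$c\Big(\frac{m_r^2}{v_r}+1+\frac{m_r}{r^d}\Big)\ge c\,m_r\max\{v_r^{-1/2},r^{-d}\}.$$
It follows that $\int N^2m_r\,dz\le C\min\{v_r^{1/2},r^d\}\,\mathcal E_r$.

**(iii) Summing over scales.** By the Cauchy–Schwarz inequality and (1), the quantity (15) is at most
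$$\frac{Cr}{v_r}\Big(v_r\min\{v_r^{1/2},r^d\}\,\mathcal E_r\Big)^{1/2}=C\sqrt{\chi_r\mathcal E_r}.$$
Summing over both halves of the paths and applying Jensen's inequality gives
$$\int V\,d\pi\le T+C\sum_r\sqrt{\chi_r\mathcal E_r}\le T+CZ\sqrt{\mathcal E}.$$
Insert this in (2), subtract $\lambda\mathcal E$, and maximize over $\mathcal E\ge0$. This proves (13).

**(iv) Profiles for $d\le7$.** Let $\omega(t)=\min(t,\mu t^a)$ with $0<\mu\le1$ and $0<a<1$. If $\omega(r)=r$, then $\chi_r\le r^2$. Otherwise,
$$\chi_r\le\mu^{-(d-1)/2}\,r^{(3-a(d-1))/2}.$$

For $d\le6$, take $a=11/20$ and $\mu=\lambda^{-2/(d+3)}$. Since $a>1/2$, we have $T\le C\mu^2$. Since $a(d-1)<3$, the sum defining $Z$ is bounded by geometric series, and $Z^2\le C\mu^{-(d-1)/2}$. Thus (13) gives
$$\Delta_K(\lambda)\le C\mu^2=C\lambda^{-4/(d+3)}.$$

For $d=7$, take $a=1/2$ and $\mu=(\lambda^{-1}\log\lambda)^{1/5}$. Then $T\le C\mu^2\log\lambda$. There are at most $C\log\lambda$ scales above $\mu^2$, and each has $\chi_r\le\mu^{-3}$. Hence $Z^2\le C\mu^{-3}\log^2\lambda$, and (13) gives
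$$\Delta_K(\lambda)\le C\lambda^{-2/5}(\log\lambda)^{7/5}.$$

**(v) Profile for $d\ge8$.** Take
$$a=\frac9{20},\qquad\theta=\lambda^{-d/(d^2+1)},\qquad\varepsilon=\theta^{(d-1)/d},\qquad\omega(t)=\theta\min(t,\varepsilon^{1-a}t^a).$$
Since $a<1/2$, we have $T\le C\varepsilon\theta^2$. For $r\le\varepsilon$, the second term of the minimum in (1) gives $\chi_r\le r^2\theta^{1-d}$. For $r>\varepsilon$, the first term and the identity $\varepsilon^d=\theta^{d-1}$ give
$$\chi_r\le\varepsilon^2\theta^{1-d}(r/\varepsilon)^{(3-a(d-1))/2}.$$
Since $a(d-1)>3$, both ranges sum geometrically, and $Z^2\le C\varepsilon^2\theta^{1-d}$. Finally, $1/\lambda=\theta^{d+1/d}$, so (13) gives
$$\Delta_K(\lambda)\le C\varepsilon\theta^2=C\lambda^{-(3d-1)/(d^2+1)}.\qquad∎$$

### A.6 Proof of Corollary 1

Take $P,Q$ from the lower bound in Theorem 1. They satisfy $W_1(P,Q)\le2\varepsilon_0$ and $L_\lambda(P,Q)\ge W_1(P,Q)+\gamma$, where $\gamma=c\lambda^{-\beta_d}\le\varepsilon_0$.

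By the triangle inequality, some corner $p$ of $\mathcal X$ has $W_1(P,\delta_p)\ge1/2$. Choose $t\in[0,1]$ such that
$$t\,W_1(P,\delta_p)=W_1(P,Q)+\gamma/2,$$
and set $Q'=(1-t)P+t\delta_p$. Since $P-Q'=t(P-\delta_p)$, we have $W_1(P,Q')=W_1(P,Q)+\gamma/2$.

Integrating along the segments $[x,p]$ gives
$$L_\lambda(P,\delta_p)\le W_1(P,\delta_p)+\sup_{\mathcal E\ge0}\big(\sqrt{d\mathcal E}-\lambda\mathcal E\big)=W_1(P,\delta_p)+\frac d{4\lambda}.$$
The function $L_\lambda(P,\cdot)$ is a supremum of affine functions and vanishes at $P$. By convexity,
$$L_\lambda(P,Q')\le W_1(P,Q)+\frac\gamma2+\frac d{4\lambda}.$$
Since $\beta_d<1$, this is smaller than $L_\lambda(P,Q)$ for large $\lambda$. ∎

### A.7 Proof of Proposition 2

Let $l_i=|x_i-y_i|\le\sqrt2$, and let $r_i$ maximize $H$ on $[0,l_i]$. Assign the values $a_i,b_i$ of Lemma 3 to $x_i,y_i$. All these values lie in an interval of length at most $\sqrt2$. Points with different inputs are at least $\sqrt2$ apart, and $a_i-b_i\le l_i$. The assignment is therefore 1-Lipschitz and extends to the whole space. Hence
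$$L_\infty\ge\frac1n\sum_iH(r_i).$$

For $D\in\mathcal D$, let $N_i$ be the average of $N$ over $[x_i,y_i]$. Then $D(x_i)-D(y_i)\le l_i(1+N_i)$. The function $H$ is increasing on $(-\infty,0]$ and has slope at most $\kappa$ on $[0,\infty)$. Thus
$$f(D(x_i))+g(D(y_i))\le H(r_i)+\kappa l_iN_i.$$
Jensen's inequality gives $\mathcal E\ge\frac1n\sum_iN_i^2$. Consequently,
$$J(D)-\lambda\mathcal E-L_\infty\le\frac1n\sum_i\big(\kappa l_iN_i-\lambda N_i^2\big)\le\frac{\kappa^2}{2\lambda}.$$
The lower bound $L_\lambda\ge L_\infty$ is Lemma 1. ∎
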